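# Greedy Core-Sets for Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to find an $\epsilon$-core-set for the smallest enclosing ball is to insert, repeatedly, the point farthest from the current center. This takes at most about $2/\epsilon$ points, while $\lceil 1/\epsilon\rceil$ suffice if points may also be swapped out. This paper determines all the limiting error curves of the greedy method: they are the functions that satisfy a Hardy-type inequality. In particular, the bound $2/\epsilon$ is asymptotically tight. When its approximation ratios are averaged over all sizes, however, the greedy method is exactly optimal in the worst case. We also show that any deterministic algorithm based on farthest-point queries needs $15/(8\epsilon)-O(1)$ of them to find a core-set, and that $1.908/\epsilon+O(1)$ are enough.

## 1 Introduction

Let $P\subset\mathbb R^d$ be a finite set of at least two points. For $S\subseteq P$, let $c_S$ and $r_S$ be the center and radius of the smallest ball containing $S$. The *error* of $S$ is $\max_{p\in P}\|p-c_S\|/r_P-1$, and $S$ is an *$\epsilon$-core-set* if its error is at most $\epsilon$. Bădoiu, Har-Peled and Indyk built such sets greedily, starting from one point and always adding the point farthest from $c_S$ [BHI]. Bădoiu and Clarkson proved that this reaches an $\epsilon$-core-set within about $2/\epsilon$ steps [BC1]. (See also [KMV].)

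The same authors then showed that the optimal size is $\lceil1/\epsilon\rceil$, using an algorithm that swaps points [BC2]. In their experiments the swaps were often unnecessary, since the greedy set of size $k$ already had error at most $1/k$. The greedy method has since been studied as a case of the Frank–Wolfe algorithm. The lower bounds that we know of come from regular simplices [BC2, C, J], and leave its worst case anywhere between $1/\epsilon$ and $2/\epsilon$.

Here we ask which sequences of errors $\epsilon_1,\epsilon_2,\dots$ the greedy method can produce. (A question of this kind was answered for GMRES in [GPS].) We show that a continuous function $\varphi\ge0$ on $(0,1]$ occurs as a limit, with $\epsilon_k\approx\varphi(k/n)/n$, if and only if
$$\int_0^1\varphi\,\psi\,\psi'\le\int_0^1(\psi')^2$$
for every nondecreasing $\psi$ that vanishes near $0$. The two halves of the proof give the following sharp results.

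- The greedy method can need $(2-o(1))/\epsilon$ points. Under the alternate definition of [BC2] it can need $(4-o(1))/\epsilon$. So swapping gains factors of exactly 2 and 4 in the limit.
- On every input, $\prod_{k\le n}(1+\epsilon_k)\le\sqrt{(n+1)^{n+1}/n^n}$. No method of choosing subsets has a better guarantee for this product.
- On a logarithmic scale, the sizes $k$ with $\epsilon_k>1/k$ have density at most $(3-\sqrt5)/2$.

The main difficulty is the construction. It is easy to make the radius grow as slowly as the known analysis allows, by moving the center in mutually orthogonal directions. (Such chains of balls are used for streaming lower bounds in [GHM].) But then the early centers are far from $c_P$, and the greedy method finds better points than the intended ones. Our points form a chain with slowly increasing norms and weak negative correlations between neighbors. Only a short stretch of the chain carries weight at any time, and the center stays close to $c_P$ while that stretch moves along.

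Some notation: in a run of the greedy method, $S_k=\{p_1,\dots,p_k\}$ has center $c_k$, radius $r_k$ and error $\epsilon_k$, and $D_k:=\|p_{k+1}-c_k\|=(1+\epsilon_k)r_P$. For a probability vector $\mu$ on points $q_j$, put $V(\mu):=\sum_{i<j}\mu_i\mu_j\|q_i-q_j\|^2$. Then for every $x$,
$$\sum_j\mu_j\|x-q_j\|^2=V(\mu)+\Big\|x-\sum_j\mu_jq_j\Big\|^2.\tag{1}$$
We use the standard duality (see [C]): $r_S^2$ is the maximum of $V$ over probability vectors on $S$, and a maximizer has mean $c_S$ and is supported on points at distance $r_S$ from $c_S$. We call a maximizer the *weights* of $S$.

Section 2 gives the construction, and Section 3 the matching upper bounds and the characterization. Section 4 treats the alternate definition. Section 5 considers arbitrary algorithms that use farthest-point queries.

## 2 A Lower Bound for Greedy Core-Sets

We start with the inequality behind the known analysis ([BC1]; Lemma 3.4 of [BC2]). The construction will make it nearly tight at almost every step.

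**Lemma 2.1** *Let $S'=S\cup\{a\}$, $r=r_S$, $r'=r_{S'}$ and $D=\|a-c_S\|$. Then $D\le r'+\sqrt{r'^2-r^2}$. If $R>0$ and $r'\le R\le D$, then*
$$r'\ge r+\frac{(R-r)^2}{2R}\qquad\text{and}\qquad\frac{2R}{R-r'}\ge\frac{2R}{R-r}+1,$$
*where a fraction with denominator zero is read as $\infty$.*

*Proof:* Apply (1) to the weights of $S$ at $x=c_{S'}$. This gives $r^2+\|c_S-c_{S'}\|^2\le r'^2$, and the first claim follows by the triangle inequality. Squaring $0\le R-r'\le\sqrt{r'^2-r^2}$ gives the second. The third follows from $1/(z-z^2/2)\ge1/z+1/2$, with $z=1-r/R$. ■

Taking $R=r_P$ shows that every greedy run satisfies
$$1-r_k/r_P\le2/(k+1).\tag{2}$$

**Construction.** Call $y\in C^1[0,1]$ *admissible* if $y(1)=0$ and $-2y'>y^2$ on $[0,1]$. For such $y$, put $\gamma:=\sqrt{-2y'}$, so that $\gamma>y\ge0$. Fix an integer $m\ge2$ so large that $\alpha:=1-1/m$ satisfies $\alpha\gamma>y$ on $[0,1]$. In what follows $n\to\infty$ with $y$ and $m$ fixed, and all estimates are uniform in $k$. Define
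$$\ell_k:=1-\frac2n\,y\Big(\frac{k-1}n\Big)\quad(1\le k\le n+1),\qquad w_i:=\frac{\ell_1}{2m}\,\alpha^{i-1}\quad(i\ge1).$$
Then $\sum_{i\ge1}w_i=\ell_1/2$ and $\sum_{i\ge j}w_i=mw_j$. With $\gamma_k:=\gamma(k/n)$, we also have
$$\Delta_k:=\ell_{k+1}-\ell_k=(\gamma_k^2+o(1))/n^2=\Theta(n^{-2}).$$

Let $P=\{p_1,\dots,p_{n+1}\}\subset\mathbb R^{n+1}$ have the Gram matrix
$$\|p_j\|^2=\ell_j,\qquad\langle p_i,p_j\rangle=-w_{|i-j|}\quad(i\ne j).$$
Such points exist, because the quadratic form of this matrix is nonnegative. Indeed, if $\mu\in\mathbb R^{n+1}$ is extended by zero to $\mathbb Z$, the form is
$$\Big\|\sum_j\mu_jp_j\Big\|^2=\sum_{i<j;\ i,j\in\mathbb Z}w_{j-i}(\mu_i-\mu_j)^2+\sum_j(\ell_j-\ell_1)\mu_j^2.\tag{3}$$

We write $S_k,c_k,r_k$ for the prefixes of this sequence and their centers and radii. Lemma 2.4 will show that they form a greedy run. For $k\le n$, let $\lambda$ be the weights of $S_k$, and put
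$$g_k:=\|p_{k+1}-c_k\|^2-r_k^2,\qquad\xi_k:=-2\langle p_{k+1},c_k\rangle=2\sum_{j\le k}\lambda_jw_{k+1-j}\ge2w_k.$$
Since the $w_i$ are geometric,
$$\|p_{k+i}-c_k\|^2=\ell_{k+i}+\|c_k\|^2+\alpha^{i-1}\xi_k\qquad(i\ge1).\tag{4}$$
By (1) at $x=0$, we have $r_k^2=\sum_j\lambda_j\ell_j-\|c_k\|^2$. Therefore
$$g_k=\xi_k+2\|c_k\|^2+\sum_j\lambda_j(\ell_{k+1}-\ell_j)>0.\tag{5}$$

**Lemma 2.2** *If $k\ge\sqrt n$, then $\|c_k\|^2\le\ell_k-r_k^2=O(n^{-3/2})$. For every $k\le n+1$, the weights $\lambda$ of $S_k$ satisfy $\sum_j\lambda_j(k-j)=O(\sqrt n)$.*

*Proof:* By (1), $\ell_k-r_k^2$ is the minimum of
$$\sum_j\mu_j(\ell_k-\ell_j)+\Big\|\sum_j\mu_jp_j\Big\|^2$$
over probability vectors $\mu$ on $S_k$. The minimum is attained at $\lambda$, and both terms are nonnegative.

For $k\ge\sqrt n$, let $\mu$ be a tent function on the last $\lfloor\sqrt n\rfloor$ indices. Its entries are $O(n^{-1/2})$, and its consecutive differences on $\mathbb Z$ are $O(1/n)$. The first term is then $O(n^{-3/2})$. So is the second, by (3), because
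$$\sum_j(\mu_{j+i}-\mu_j)^2\le i^2\sum_j(\mu_{j+1}-\mu_j)^2=O(i^2n^{-3/2}),$$
while $\sum_i i^2w_i=O(1)$ and $\ell_j-\ell_1=O(1/n)$. This proves the first claim.

The second claim follows for $k\ge\sqrt n$ from $\ell_k-\ell_j=\Theta((k-j)/n^2)$. It is trivial for $k<\sqrt n$. ■

The main tool is that the distances are almost invariant under a shift of the indices. If $\mu^+$ is $\mu$ moved one index to the right, then
$$V(\mu^+)-V(\mu)=\sum_{i<j}\mu_i\mu_j(\Delta_i+\Delta_j)=\sum_j\mu_j(1-\mu_j)\Delta_j.\tag{6}$$

**Lemma 2.3** *For $1\le k\le n$, we have $ng_k/2\ge(1-\frac1{2m})\,r_k\gamma_k-o(1)$.*

*Proof:* Let $\lambda$ be the weights of $S_k$. All squared distances in $P$ are at most $2+1/m$, so
$$r_k^2=V(\lambda)\le\Big(1+\frac1{2m}\Big)\sum_j\lambda_j(1-\lambda_j).$$
Lemma 2.2 and the uniform continuity of $\gamma$ give $\sum_j\lambda_j|n^2\Delta_j-\gamma_k^2|=o(1)$. Since $\lambda^+$ is supported on $S_{k+1}$, (6) gives
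$$n^2(r_{k+1}^2-r_k^2)\ge\frac{r_k^2\gamma_k^2}{1+\frac1{2m}}-o(1).\tag{7}$$

Next let $H$ be the distance from $p_{k+1}$ to the linear span of $S_k$. For $x=\sum_{j\le k}\mu_jp_j$, keep in (3) only the pairs with exactly one index above $k$. This gives $\|x\|^2\ge m\sum_jw_{k+1-j}\mu_j^2$. By Cauchy–Schwarz, $\langle p_{k+1},x\rangle^2\le\|x\|^2/(2m)$. Hence $H^2\ge\ell_{k+1}-\frac1{2m}$.

Let $s$ be the weight of $p_{k+1}$ in $S_{k+1}$. Then $\|c_{k+1}-c_k\|\ge sH$. Applying (1) to the weights of $S_{k+1}$ at $x=c_k$, we get
$$r_{k+1}^2-r_k^2\le sg_k-s^2H^2\le g_k^2/(4H^2).$$
Combine this with (7), using $\sqrt{(1-z)/(1+z)}\ge1-z$ for $z=\frac1{2m}$. ■

**Lemma 2.4** *For large $n$ and all $1\le k\le n$, we have $\xi_k\ge2\alpha\gamma_k/n$, and $p_{k+1}$ is the unique point of $P$ farthest from $c_k$.*

*Proof:* For the first claim we may assume $\xi_k<n^{-1/2}$. Since $\xi_k\ge2w_k$, this forces $k=\Omega(\log n)$. We show that
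$$\|c_k\|^2=O(\xi_k/k)+O(n^{-3/2}).\tag{8}$$
For $k\ge\sqrt n$ this is Lemma 2.2. For $k<\sqrt n$, let $x:=\sum_{j=1}^kj\,p_j$. By symmetry, $\sum_{j\in\mathbb Z\setminus\{i\}}j\,w_{|j-i|}=i\ell_1$. So for $1\le i\le k$,
$$\langle x,p_i\rangle=i(\ell_i-\ell_1)+\sum_{j\le0}j\,w_{i-j}+\sum_{j>k}j\,w_{j-i}\le O(k^2/n^2)+m(k+m)\,w_{k+1-i}.$$
Averaging with the weights of $S_k$ gives $2\langle x,c_k\rangle\le O(k^2/n^2)+m(k+m)\xi_k$. On the other hand, for $j\le k$ the inequality $\|p_j-c_k\|\le r_k$ says that
$$2\langle p_j,c_k\rangle\ge\ell_j+\|c_k\|^2-r_k^2\ge2\|c_k\|^2-O(k/n^2).$$
Multiplying by $j$ and summing, we obtain $k(k+1)\|c_k\|^2\le m(k+m)\xi_k+O(k^3/n^2)$. This proves (8).

It follows that $r_k=1-o(1)$. Also, (5), (8) and Lemma 2.2 give $g_k=(1+o(1))\xi_k+O(n^{-3/2})$. The first claim now follows from Lemma 2.3, since $\alpha<1-\frac1{2m}$.

Because $g_k>0$, the point $p_{k+1}$ is farther from $c_k$ than any point of $S_k$. By (4), it remains to check that
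$$(1-\alpha^{i-1})\xi_k>\ell_{k+i}-\ell_{k+1}\qquad(i\ge2).$$
For $i\le\sqrt n$, the left side is at least $\xi_k/m=\Omega(1/n)$, and the right side is $O(n^{-3/2})$. For $i>\sqrt n$, the left side is at least $(2\alpha\gamma_k-o(1))/n$, and the right side is at most $1-\ell_{k+1}=2y(k/n)/n$. The choice of $m$ finishes the proof. ■

**Lemma 2.5** *Fix $\eta>0$. If $\eta n\le k\le n$, then $n^2(r_{k+1}^2-r_k^2)\le\gamma_k^2+o(1)$.*

*Proof:* Let $\lambda$ be the weights of $S_{k+1}$, and let $c:=c_{k+1}$. We first show that $\lambda_1=0$ for large $n$. If $j\le k/2$ and $\lambda_j>0$, then by Lemma 2.2,
$$2\langle p_j,c\rangle=\ell_j+\|c\|^2-r_{k+1}^2=\ell_j-\ell_{k+1}+O(n^{-3/2})\le-2\kappa/n,$$
where $\kappa>0$ is a constant. Suppose that $\lambda_1>0$. For $1\le i\le k/2$, put $x:=\sum_{j\le i}\lambda_jp_j$ and $L:=\sum_{j\le i}\lambda_j>0$. As $w$ is decreasing,
$$-\kappa L/n\ge\langle x,c\rangle\ge\langle x,c-x\rangle\ge-L\sum_{j>i}w_{j-i}\lambda_j.$$
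Divide by $L$ and sum over $i$. This gives
$$\frac{\kappa\lfloor k/2\rfloor}n\le\sum_{j\le3k/4}\lambda_j+O(\alpha^{k/4}).$$
The right side is $o(1)$ by Lemma 2.2, a contradiction.

So $\lambda=\mu^+$ for a probability vector $\mu$ on $S_k$. By (6), $r_{k+1}^2-r_k^2\le\sum_j\mu_j\Delta_j$. By Lemma 2.2, this sum is $(\gamma_k^2+o(1))/n^2$. ■

**Theorem 2.6** *Let $y$ be admissible, let $\varphi:=\sqrt{-2y'}-y$, and let $\eta>0$. For all large $n$ there is a greedy run without ties, on a set of $n+1$ points, such that*
$$n\epsilon_k\ge\varphi(k/n)-\eta\quad\text{and}\quad n(1-r_k/r_P)\ge y(k/n)-\eta\qquad(1\le k\le n),$$
*and such that $n\epsilon_k\le\varphi(k/n)+\eta$ for $\eta n\le k\le n$.*

*Proof:* Use the construction, with $m$ so large that also $\gamma/m\le\eta/2$. By Lemma 2.4, the prefixes form a greedy run without ties. By Lemma 2.2, $r_P=1-O(n^{-3/2})$. The first bound follows from (4) and Lemma 2.4, which give
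$$D_k^2\ge\ell_{k+1}+\xi_k\ge1+2(\alpha\gamma_k-y(k/n))/n.$$
The second follows from $r_k^2\le\ell_k$. For the third, Lemmas 2.1 and 2.5 give $D_k\le\sqrt{\ell_{k+1}}+(\gamma_k+o(1))/n$. ■

**Corollary 2.7** *In the worst case, the first $\epsilon$-core-set of a greedy run has $(2+o(1))/\epsilon$ points.*

*Proof:* For the upper bound, take $R=(1+\epsilon)r_P$ in Lemma 2.1. The quantity $2R/(R-r_k)$ starts at 2, never exceeds $2+2/\epsilon$, and grows by at least 1 whenever $\epsilon_k>\epsilon$.

For the lower bound, let $0<b<2$ and
$$y(t):=\Big(\frac1b-\frac{1-t}2\Big)^{-1}-b.$$
Then $-2y'=(y+b)^2$, so $y$ is admissible and $\varphi\equiv b$. Theorem 2.6 gives $\epsilon_k\ge(b-\eta)/n$ for all $k\le n$. Take $n=\lfloor(b-2\eta)/\epsilon\rfloor$, with $b$ near 2 and $\eta$ small. ■

The bound also holds with high probability when the first point is chosen at random. Since there are no ties, we may add many points very close to $p_1$ without changing the rest of the run.

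## 3 All Error Curves

In this section we show that the construction accounts for everything the greedy method can do in the limit. The first step is an exact family of inequalities. For $0\le z\le1$, let
$$\Phi(z):=\tfrac12(1+z)\ln(1+z)+\tfrac12(1-z)\ln(1-z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\le\frac{z^2}2+z^4.$$

**Lemma 3.1** *Let $u_1,\dots,u_n\ge0$ and $U_k:=u_1+\dots+u_k$. Every greedy run satisfies*
$$\sum_{k=1}^nu_k\ln(1+\epsilon_k)\le\sum_{k:\,U_k>0}U_k\,\Phi(u_k/U_k).$$

*Proof:* Scale so that $r_P=1$, and put $s_k:=\sqrt{1-r_k^2/r_{k+1}^2}$. By Lemma 2.1,
$$1+\epsilon_k\le(1+s_k)\,r_{k+1}\le(1+s_k)\prod_{j=k+1}^n\sqrt{1-s_j^2}.$$
Raising this to the power $u_k$ and multiplying over $k$ gives
$$\prod_k(1+\epsilon_k)^{u_k}\le\prod_k(1+s_k)^{(U_k+u_k)/2}(1-s_k)^{(U_k-u_k)/2},$$
with $0^0=1$. If $U_k>0$, the $k$th factor is largest at $s_k=u_k/U_k$. ■

With equal $u_k$, the lemma shows that the greedy method cannot be improved on average.

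**Theorem 3.2** *Every greedy run satisfies*
$$\prod_{k=1}^n(1+\epsilon_k)\le\sqrt{(n+1)^{n+1}/n^n}.$$
*For the vertices of a regular $n$-simplex, no choice of subsets of sizes at most $1,2,\dots,n$ gives a smaller product, whether or not the subsets are nested.*

*Proof:* Take $u_k=1$. The term $2k\Phi(1/k)$ is the second difference of $k\ln k$. These terms therefore sum to $(n+1)\ln(n+1)-n\ln n$.

For the $n+1$ standard basis vectors, $r_P^2=n/(n+1)$. The center of any $j\le n$ of them is at squared distance $1+1/j$ from the others. So a subset of size at most $k\le n$ has error $\epsilon$ with $(1+\epsilon)^2\ge(1+1/k)(1+1/n)$. The product of these bounds is $(n+1)^{n+1}/n^n$. ■

The bound of the theorem is less than $\sqrt{e(n+1)}$. Using the optimal guarantee $1/k$ separately at each size would give only $n+1$.

Call a continuous function $\varphi:(0,1]\to[0,\infty)$ an *error curve* if, for every $\eta>0$ and all large $n$, some greedy run has
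$$|n\epsilon_k-\varphi(k/n)|\le\eta\qquad(\eta n\le k\le n).$$

**Theorem 3.3** *For continuous $\varphi:(0,1]\to[0,\infty)$, the following are equivalent.*

*(a) $\varphi$ is an error curve.*

*(b) $\int_0^1\varphi\psi\psi'\le\int_0^1(\psi')^2$ for every continuous, piecewise $C^1$, nondecreasing $\psi$ on $[0,1]$ that vanishes near $0$.*

*(c) The solution of $y'=-(y+\varphi)^2/2$ with $y(1)=0$ exists on all of $(0,1]$.*

*Proof:* Assume (a). Put $\psi_k:=\psi(k/n)$ and $\delta_k:=\psi_k-\psi_{k-1}$, so that $\delta_k\le\psi_k$ and $\delta_k=O(1/n)$. Apply Lemma 3.1 with $U_k=\psi_k^2$. For small $\eta$, the left side multiplied by $n$ is at least
$$2\int\varphi\psi\psi'-\eta\psi(1)^2-o(1).$$
Since $u_k\le2\psi_k\delta_k$, the $k$th term on the right is at most $2\delta_k^2+16\delta_k^4/\psi_k^2$. By Cauchy–Schwarz, $n\sum\delta_k^2\le\int(\psi')^2$. The terms $\delta_k^4/\psi_k^2$ with $\psi_k\le n^{-1/2}$ are at most $\delta_k^2$, and so sum to $O(n^{-3/2})$. The others are $O(n^{-3})$ each. Letting $n\to\infty$ and then $\eta\to0$ gives (b).

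Assume (b). We use the classical Riccati substitution. Suppose that $y$ exists on $[s,1]$, where it is nonnegative. Let
$$\psi(t):=\exp\Big(-\frac12\int_t^1(y+\varphi)\Big)\qquad(s\le t\le1).$$
Then $\psi'=(y+\varphi)\psi/2$, and hence $(y\psi^2/2)'=(\psi')^2-\varphi\psi\psi'$. Extend $\psi$ continuously, to be zero on $[0,s/2]$ and linear on $[s/2,s]$. By (b),
$$0\le\int_0^1\big((\psi')^2-\varphi\psi\psi'\big)\le\psi(s)^2\Big(\frac2s-\frac{y(s)}2\Big).$$
So $y(s)\le4/s$, and $y$ cannot blow up at a positive time. This is (c).

Assume (c). For $0<\delta<1$ and $t\in[0,1]$, put $\tau:=\delta+(1-\delta)t$ and
$$y_\delta(t):=(1-\delta)^2y(\tau)+\delta(1-t).$$
Then $y_\delta(1)=0$. Using $(A+B)^2\le A^2/(1-\delta)+B^2/\delta$, we get
$$y_\delta^2\le(1-\delta)^3y(\tau)^2+\delta<(1-\delta)^3\big(y(\tau)+\varphi(\tau)\big)^2+2\delta=-2y_\delta'.$$
So $y_\delta$ is admissible. As $\delta\to0$, the function $\sqrt{-2y_\delta'}-y_\delta$ tends to $\varphi$ uniformly on $[\eta,1]$. Theorem 2.6 now gives (a). ■

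The next corollary says how much of the experimental observation of [BC2] holds for every input. Call $k$ *bad* if $\epsilon_k>1/k$, and let $\rho:=(3-\sqrt5)/2=0.381\ldots$

**Corollary 3.4** *For every greedy run and every finite interval $I$ of positive integers,*
$$\sum_{k\in I,\ k\text{ bad}}\frac1k\le\rho\sum_{k\in I}\frac1k+\ln5.$$
*The constant $\rho$ cannot be lowered, even if $\ln 5$ is replaced by a larger constant.*

*Proof:* The maximum of $(2a-a^2)/(1+2a)$ over $a\ge0$ is $\rho$, attained at $a_*=(\sqrt5-1)/2$. Let $r_P=1$ and $a_k:=k(1-r_k)$, so that $0\le a_k\le2$ by (2). Let $b_k=1$ if $k$ is bad, and $b_k=0$ otherwise. Lemma 2.1 with $R=1+b_k/k$ gives
$$a_{k+1}-a_k\le\frac1k\Big(a_k-\frac{(a_k+b_k)^2}2\Big).$$
By the concavity of the logarithm,
$$\ln\frac{1+2a_{k+1}}{1+2a_k}\le\frac1k\Big(\frac{2a_k-a_k^2}{1+2a_k}-b_k\Big)\le\frac{\rho-b_k}k.$$
Summing over $I$ gives the bound.

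Now let $0<\theta<\rho$, so that $a_*-a_*^2/2-\theta(1+2a_*)/2>0$. There is then a continuous function $f$ of period 1 and mean zero such that $f<a_*-a_*^2/2$ everywhere and $f<a_*-(a_*+1)^2/2$ on $[0,\theta]$. Put
$$a(\tau):=a_*+\int_0^\tau f(Ks)\,ds,\qquad y(t):=\frac{a(\ln t)}t,\qquad\varphi:=\sqrt{-2y'}-y.$$
We have $t\varphi(t)=\sqrt{2(a-a')}-a$, evaluated at $\ln t$. For large $K$, the function $a$ is uniformly close to $a_*$. So $t\varphi(t)$ is positive, and it exceeds 1 by a fixed margin on a fraction $\theta$ of each period of $\ln t$.

The positive function $y$ solves the equation in (c), and bounds the solution that vanishes at 1. Hence $\varphi$ is an error curve. Take $I=[t_0n,n]$, with $\eta$ small and $n$ large, and then let $t_0\to0$. ■

## 4 Alternate Definition

In the alternate definition of [BC2], every point of $P$ must lie within $r_S/(1-\epsilon)$ of $c_S$. An algorithm can test this condition without knowing $r_P$. With swaps, $\lceil1/\epsilon\rceil$ points still suffice [BC2]. The upper bound below is essentially that of [C].

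**Theorem 4.1** *In the worst case, the first set of a greedy run that is an $\epsilon$-core-set in the alternate sense has $(4+o(1))/\epsilon$ points.*

*Proof:* Let $r_P=1$. If $S_k$ fails the condition, then $D_k-r_k>\epsilon D_k$. Lemma 2.1 with $R=D_k$ then gives $r_{k+1}-r_k\ge\epsilon^2/2$. By (2), $1-r_k\le\epsilon$ once $k\ge2/\epsilon$. After that, at most $2/\epsilon$ further sets can fail.

For the lower bound, take $b>0$ and $\beta>1$ with $b\beta<4$. Solve
$$y'=-\tfrac12\max\{b,\beta y\}^2,\qquad y(1)=0,$$
backward in time. The solution is linear for a time $2/(b\beta)$, when it reaches $b/\beta$. It then takes another $2/(b\beta)$ to blow up. So it exists on $[0,1]$, and it is admissible, with $\gamma=\max\{b,\beta y\}\ge b$. The two lower bounds of Theorem 2.6 give
$$1-r_k/D_k\ge(b-2\eta-o(1))/n\qquad(1\le k\le n).$$
Now let $b\to4$ and $\eta\to0$. ■

In this example $y(1/2)=b^2/4$, which tends to 4. So the constant 2 in (2) is also best possible. The best subset of size $k$ has $1-r_S/r_P\le(1+o(1))/(2k)$ [BK], so here too the greedy method loses a factor of 4.

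## 5 Other Algorithms

The algorithms of [BC1, BC2] obtain new points by asking for the point of $P$ farthest from some location. Consider any algorithm that is given one point of $P$, may make such queries anywhere in $\mathbb R^d$, and must return an $\epsilon$-core-set made of points it has received. Ties are broken by the adversary. We show that such an algorithm can improve on the greedy method, but only slightly. The lower bound uses the resisting-oracle technique of [NY].

**Theorem 5.1** *Let $h:=\lfloor1/(8\epsilon)\rfloor\ge2$ and $d\ge30h$. Every deterministic algorithm of this kind makes at least $15h-5$ queries on some input.*

*Proof:* Let $N:=15h-4$. Split $1,\dots,N$ into four consecutive groups, of sizes $h-1$, $2h-1$, $4h-1$ and $8h-1$. Put $\tau_i:=1/(2^{i-1}h)$, so that group $i$ has $1/\tau_i-1$ members. We construct points with
$$\|p_s-p_t\|^2=2(1-\tau_i)\qquad\text{whenever }s<t\text{ and }s\text{ is in group }i.\tag{9}$$

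Let $\theta_1,\dots,\theta_{N-1}$ be the sequence
$$1,\tfrac12,\dots,\tfrac1{h-1};\qquad\tfrac1{2h},\tfrac1{2h+1},\dots,\tfrac1{4h-2};\qquad\underbrace{0,\dots,0}_{4h-1};\qquad-\tfrac1{8h-2},\dots,-\tfrac12,-1.$$
Given orthonormal vectors $e_2,\dots,e_N$, set $p_1=z_2=0$ and $H_2^2=2(1-\tau_1)$. For $t\ge2$, set
$$p_t:=z_t+H_te_t,\qquad z_{t+1}:=z_t+\theta_tH_te_t,\qquad H_{t+1}^2:=(1-\theta_t^2)H_t^2.$$
For $t\ge s\ge2$, the vector $p_t-z_s$ has length $H_s$ and lies in the span of $e_s,\dots,e_N$. So for $t>s$, the squared distance $\|p_s-p_t\|^2$ is a number $A_s$ that does not depend on $t$. Here $A_1=H_2^2$, and $A_s=2H_s^2(1-\theta_s)$ for $s\ge2$. In both cases,
$$A_{s+1}/A_s=(1+\theta_s)(1-\theta_{s+1}).$$
This ratio is 1 within a group, and is $(1-\tau_{i+1})/(1-\tau_i)$ between groups $i$ and $i+1$. This proves (9).

The uniform distribution on group 4 has $V=1-\tau_3$. By (1) and (9), every point is within squared distance $1-\tau_3$ of its mean. Hence
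$$(1+\epsilon)^2r_P^2\le(1+\epsilon)^2(1-2\epsilon)<1.$$

Next let $S$ be any nonempty subset that omits $p_N$, and let $\lambda$ be its weights. Let $i$ be the first group with positive weight, let $L$ be that weight, and write $\tau=\tau_i$. The heaviest point $p_s$ of this group has $\lambda_s\ge L\tau/(1-\tau)$. Applying (1) at $x=p_s$ gives
$$r_S^2=(1-\tau)(1-\lambda_s)\le1-\tau-\tau L.$$
Applying it at $x=p_N$ gives
$$r_S^2+\|p_N-c_S\|^2\ge2L(1-\tau)+2(1-L)(1-\tau/2)=2-\tau-\tau L.$$
Thus $\|p_N-c_S\|\ge1$, and so every $\epsilon$-core-set contains $p_N$.

Finally, the adversary chooses the vectors $e_t$ as the queries arrive. After the $t$th query $x_t$, it picks $e_{t+1}$ orthogonal to $x_1,\dots,x_t$ and to $e_2,\dots,e_t$. Any vectors still unchosen at the end are taken orthogonal to all the queries. Then $p_{t+1},\dots,p_N$ are equidistant from $x_t$, so the adversary can answer with one of $p_1,\dots,p_{t+1}$. After $N-2$ queries, the algorithm has not received $p_N$. ■

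In particular, the swapping algorithm of [BC2], started from the greedy set of size $\lceil1/\epsilon\rceil$, can need $7/(8\epsilon)-O(1)$ iterations.

To beat the greedy method, we precede it by the gradient iteration of [BC1]. In that iteration, $q_{t+1}$ is a point of $P$ farthest from the centroid of $q_1,\dots,q_t$, with repetitions allowed. It is the subgradient method for the strongly convex function $\max_p\|x-p\|^2$, with the step sizes for which Zhu, Zhang and Xia found the sharp asymptotic constant $\pi^2/8$ [ZZX]. The constant in the next lemma is theirs; we give a direct proof of the form needed here.

**Lemma 5.2** *For $n\ge2$, the set $S=\{q_1,\dots,q_n\}$ has $r_S\ge(1-\frac{\pi^2}{8n})\,r_P$.*

*Proof:* Let $\theta:=\pi/(2n)$, $C:=\cos\theta$ and $M:=C^n\ge1-\frac{\pi^2}{8n}$. For $1\le a\le n$, put
$$\lambda_a:=C^{a-1}\sin\theta\sin a\theta=C^{a-1}\cos(a-1)\theta-C^a\cos a\theta,$$
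$$\mu_a:=C^{a-1}\sin\theta\cos a\theta=C^a\sin a\theta-C^{a-1}\sin(a-1)\theta.$$
For $a<b$, let $v_{ab}:=\lambda_a\lambda_b+\mu_a\mu_b=C^{a+b-2}\sin^2\theta\cos(b-a)\theta$. Telescoping gives
$$\sum_a\lambda_a=1,\qquad\sum_a\mu_a=M,\qquad\sum_{b>a}v_{ab}=M\mu_a.$$
Also, $v_{ab}$ is nondecreasing in $a$, and $\mu_a$ is nonnegative and nonincreasing.

Define $f_a$ by $f_1+\dots+f_t=\max_{q\in P}\sum_{a\le t}\|q-q_a\|^2$. By (1), this maximum is attained at $q_{t+1}$. So for $q\in P$ the partial sums of $\|q-q_a\|^2-f_a$ are at most zero, and for $q=q_b$ the sum over $a<b$ is zero. Summing by parts twice, we get, for every $q\in P$,
$$\sum_{a<b}v_{ab}\|q_a-q_b\|^2\ge\sum_{a<b}v_{ab}f_a=M\sum_a\mu_af_a\ge M\sum_a\mu_a\|q-q_a\|^2.$$
The left side is $V(\lambda)+M^2V(\mu/M)$. By (1), the right side is $M^2V(\mu/M)+M^2\|q-z\|^2$, where $z$ is the mean of $\mu/M$. Therefore $r_S^2\ge V(\lambda)\ge M^2\max_q\|q-z\|^2\ge M^2r_P^2$. ■

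**Algorithm.** Run the gradient iteration to obtain $q_1,\dots,q_n$, where $n:=\lceil(\pi/2-\pi^2/8)/\epsilon\rceil+1$. Starting from this set, make $\lceil\pi/(2\epsilon)\rceil+3$ greedy insertions. Among the sets whose centers were queried in this second phase, return the one whose farthest point was nearest.

**Theorem 5.3** *This algorithm returns an $\epsilon$-core-set, using $(\pi-\pi^2/8)/\epsilon+O(1)$ queries.*

*Proof:* Let $R:=(1+\epsilon)r_P$, and let $X:=2R/(R-r_S)$ for the current set $S$. By Lemma 5.2, at the start of the second phase
$$X\ge\frac2{\epsilon+\pi^2/(8n)}\ge\frac2\epsilon-\frac\pi{2\epsilon}.$$
We always have $X\le2+2/\epsilon$. By Lemma 2.1, $X$ grows by at least 1 at each insertion into a set that is not an $\epsilon$-core-set. So at most $\pi/(2\epsilon)+2$ of the queried sets fail, and the best of them is an $\epsilon$-core-set. ■

## 6 Conclusions

We have characterized the limiting error curves of farthest-point insertion. At any one size it can lose the full factor of 2 that its analysis allows. It cannot do so at all sizes together, and for the geometric mean of its approximation ratios it is exactly optimal.

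Two questions are left open. Our proof gives no rate for the $o(1)$ term in Corollary 2.7. And for general deterministic farthest-point algorithms, we have only placed the best constant between $15/8=1.875$ and $\pi-\pi^2/8=1.907\ldots$
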